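\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}
\begin{frontmatter}

\title{Fractures as Instruments: Minimax Effect Estimation across an
Unknown Boundary under Smooth Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generated control cannot remove a confounder that is itself a smooth
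function of the first-stage features. The effect remains identified if mean
treatment jumps across a surface in feature space, but that surface is often
unknown. We determine the cost of not knowing it. Our model has a constant
effect, $m\ge2$ features with a smooth positive density, an $\alpha$-H\"older
confounder, and correlated errors with conditional mean zero. The first stage
has bounded variation and is piecewise Lipschitz near one $\gamma$-H\"older
patch of fracture, where $\gamma\ge1$. For a jump of fixed size, the minimax
root-mean-square error has exact order
\[
 n^{-\frac{\alpha}{2\alpha+1}}
 +n^{-\frac{\alpha}{2\alpha+m+2}\left(1+\frac{(m+1)\gamma}{\gamma+m-1}\right)} .
\]
The known-boundary rate is therefore attainable if and only if
$2\alpha\gamma\ge m-1$. Past this threshold, the optimal estimator works at a
resolution finer than that at which the boundary can be located. We also
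obtain the exact rate when the whole first stage shrinks with $n$. An unknown
boundary then raises the consistency threshold in every dimension $m\ge2$.
When treatment is the indicator of one side of a single H\"older surface, we
obtain the rate up to a logarithmic factor, and past the threshold it is
strictly faster. The lower bounds rest on the smoothing of a posterior
density by a Radon transform.
\end{abstract}

\begin{keyword}
instrumental variables, regression discontinuity, unknown boundary, spatial
confounding, minimax rates
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A control-function estimator divides treatment into two parts. The part
predicted by the features, $g(Z)=\E[X\mid Z]$, identifies the effect, and the
residual $V=X-g(Z)$ adjusts for confounding \citep{npv}. The division fails
when some of the confounding varies smoothly with the features. Suppose that
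$Y=\beta X+a(Z)+\epsilon$ with $\E[\epsilon\mid Z]=0$. Even with the exact
residual, the population coefficient on $X$ in a regression of $Y$ on
$(1,X,V)$ is
\begin{equation}
 \beta+\frac{\mathrm{Cov}\{a(Z),g(Z)\}}{\Var\{g(Z)\}} .
 \label{eq:cfbias}
\end{equation}
No improvement in first-stage prediction removes the second term.

Wu, Chen, Xie, Lian and Chen \citep{wu} meet this obstacle in their study of
first stages that are \emph{fractured}, meaning smooth within unknown regions
and discontinuous between them. Their graph smoother is built to keep the
jumps out of the generated control. Their rate theorem excludes residuals
with persistent low-frequency structure, and they report that such residuals
are difficult for all the graph methods they compare.

In that regime the jumps are the useful part of the first stage. A continuous
confounder cannot produce a discontinuity, so $\beta$ is the ratio of the jump
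in mean outcome to the jump in mean treatment. This is the fuzzy regression
discontinuity argument \citep{htv}. What is unusual here is that the
discontinuity lies on an unknown surface. With one running variable, an
unknown cutoff costs nothing to first order \citep{porteryu}. We ask what an
unknown surface costs.

Two lengths govern the answer. With a known surface and an $\alpha$-H\"older
confounder, one compares observations within distance
$h_n=n^{-1/(2\alpha+1)}$ of the surface and incurs error $h_n^\alpha$. A
$\gamma$-H\"older surface in $m$ dimensions, with a jump of fixed size, can be
located only to accuracy $b_n=n^{-\gamma/(\gamma+m-1)}$ \citep{kt}. When
$b_n>h_n$, a natural plan is to estimate the surface and discard the uncertain
band, which leaves an error of order at least $b_n^\alpha$. We show that the
optimal error is instead
\begin{equation}
 h_n^\alpha\,(b_n/h_n)^{\alpha(m+1)/(2\alpha+m+2)} .
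 \label{eq:intro_rate}
\end{equation}
Pairs of nearby observations inside the band carry information about the
jump, although one cannot tell which pairs straddle it.

The analysis assumes a constant effect, a smooth positive feature density,
and a first stage of bounded variation with at least one regular patch of
fracture. Section~\ref{sec:problem} gives the precise conditions. Under them
we establish three results.

\begin{itemize}
\item \textbf{The exact cost of an unknown boundary.}
Theorem~\ref{thm:fuzzy} gives matching upper and lower bounds, without
logarithmic factors, for all $m\ge2$, $\alpha>0$, $\gamma\ge1$ and first-stage
scales $\Delta\in(0,1]$. For fixed $\Delta$, the known-boundary rate survives
exactly when $2\alpha\gamma\ge m-1$. For vanishing $\Delta$, the threshold for
consistency is always polynomially higher than with a known boundary.

\item \textbf{A separation between sharp and fuzzy assignment.}
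The two designs have the same rate when the boundary is known.
Theorem~\ref{thm:sharp} determines, up to a logarithmic factor, the rate for
sharp assignment across a single unknown surface. It is polynomially faster
than the fuzzy rate whenever $2\alpha\gamma<m-1$.

\item \textbf{Inference that does not presuppose a fracture.}
Corollary~\ref{cor:ci} gives a conservative confidence set that covers whether
or not a fracture exists. For fixed, known $\alpha$, $\Delta$ and class
bounds, its length adapts to $\gamma$ in any bounded range, at the minimax
order. The selection step uses no outcomes.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Generated controls and smooth confounding}
The combination of an unknown fracture with a feature-correlated residual
comes from \citep{wu}. In spatial statistics it is well understood that
treatment variation at scales finer than those of the confounder reduces bias
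\citep{paciorek}. Huang \citep{huang} obtains minimax rates in a spectral
model where confounding decays with frequency. Here the observation-level
errors may also be confounded, so fine-scale treatment variation is not valid
in general. Jump regressions \citep{ltt} isolate discontinuities for a related
purpose in one time dimension.

\paragraph{Regression discontinuity}
Identification by a ratio of jumps is formalized in \citep{htv}, and the rate
$n^{-\alpha/(2\alpha+1)}$ is studied in \citep{porter}. Known geographic
boundaries are treated in \citep{keele}. The closest earlier theory is that of
Porter and Yu \citep{porteryu}, for an unknown scalar cutoff. Herlands et al.\
\citep{herlands} give an algorithm for discovering discontinuities in several
dimensions. Our confidence set inverts a bias-aware moment bound, in the
spirit of \citep{noack}.

\paragraph{Boundary estimation and many instruments}
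The pilot is a variant of the piecewise polynomial edge estimator of
Korostelev and Tsybakov \citep{kt}. Warping oscillating functions along an
edge is the idea behind bandelets \citep{bandelet}. We combine such functions
by split-sample instrumental variables \citep{ak}, and pay the familiar cost
of many weak instruments \citep{ms}. Rate elbows caused by sparse pairs of
neighbors also occur for smooth functionals \citep{robins}.

\paragraph{Integral geometry}
The fuzzy lower bound uses the Fourier argument by which the Radon transform
gains $(m-1)/2$ derivatives in $L_2$ \citep{natterer}. The sharp lower bound
uses an $L_1$ estimate modeled on the average Fourier decay of polyhedra
\citep{bct}. We prove the versions that we need.

\paragraph{Positioning}
Boundary estimation determines how well a surface can be found. Regression
discontinuity theory determines how well an effect can be estimated once the
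surface is given. Composing the two does not yield \eqref{eq:intro_rate}. To
our knowledge, neither that rate nor the necessity of the condition
$2\alpha\gamma\ge m-1$ has been established before.

\section{Problem Formulation}
\label{sec:problem}

Fix $m\ge2$, $\alpha>0$, $\gamma\ge1$ and $L\ge4$, and put $d=m-1$. The
constants $c,C>0$ depend only on these quantities and may change between
lines. The first-stage scale $\Delta\in(0,1]$ may depend on $n$. The ball
$\Hcal^s(L)$ consists of functions whose derivatives of order at most
$\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are
H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$.

We observe $n\ge3$ independent copies $O_i$ of $O=(Z,X,Y)$, where
$Z\in[0,1]^m$ and
\begin{equation}
 X=g(Z)+V,\qquad Y=\beta X+a(Z)+\epsilon,\qquad
 \E[V\mid Z]=\E[\epsilon\mid Z]=0 .
 \label{eq:model}
\end{equation}
The errors may be heteroskedastic and correlated with each other.

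\begin{assumption}[Smooth confounding]
\label{ass:model}
We have $|\beta|\le L$ and $a\in\Hcal^\alpha(L)$. The density $p$ of $Z$ lies
in $\Hcal^\alpha(L)\cap\Hcal^1(L)$ and satisfies $p\ge1/L$. Moreover,
$\E[e^{|X|/L}\mid Z]\le2$, $\E[\epsilon^2\mid Z]\le L^2$ and $|g|\le L\Delta$.
For each coordinate direction, the total variation of $g$ along a line in that
direction, integrated over all such lines, is at most $L\Delta$.
\end{assumption}

\begin{assumption}[One regular patch of fracture]
\label{ass:patch}
After a permutation of coordinates, write $z=(z',z_m)$. There are a cube
$Q_0\subset\R^d$ of side $1/L$, a box
$B=Q_0\times[t_0-2/L,t_0+2/L]\subset[0,1]^m$, and a function
$\varphi\in\Hcal^\gamma(L)$ on $Q_0$ with $|\varphi-t_0|\le1/L$, such that
\[
 g(z)=g_-(z)+\{g_+(z)-g_-(z)\}\bone\{z_m>\varphi(z')\},\qquad z\in B .
\]
The functions $g_\pm$ are $L\Delta$-Lipschitz on $B$, and
$|g_+-g_-|\ge\Delta$ there.
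\end{assumption}

The permutation, the box and all the functions are unknown. Outside $B$, the
first stage may have further fractures of any shape. For $\alpha\ge1$ and
fixed $\Delta$, the model accommodates the linear outcome equation of
\citep{wu} with a confounder that has an $\alpha$-H\"older component in $Z$:
conditionally on that component, it is absorbed into $g$ and $a$.

The \emph{fuzzy class} $\mathcal F_\Delta$ consists of the models satisfying
both assumptions. The \emph{sharp class} $\mathcal S$ consists of those
satisfying Assumption~\ref{ass:model} with $\Delta=1$ and
\[
 X=\bone\{Z_m>\varphi(Z')\},\qquad
 \varphi\in\Hcal^\gamma(L)\text{ on }[0,1]^d,\qquad
 \tfrac14\le\varphi\le\tfrac34 .
\]
In the sharp class we set $Q_0=[0,1]^d$. For a class $\mathcal P$, let
\[
 \mathfrak M_n(\mathcal P)
 =\inf_{\hat\beta}\sup_{\mathcal P}\{\E(\hat\beta-\beta)^2\}^{1/2}.
\]

\subsection{Resolution Scales}

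Define
\begin{equation}
 \begin{gathered}
 h_n=n^{-\frac1{2\alpha+1}},\qquad
 b_n=(n\Delta^2)^{-\frac{\gamma}{\gamma+d}},\\
 h_{n,k}=h_n\max\{1,b_n/h_n\}^{\frac{k}{2\alpha+1+k}},\qquad
 r_{n,k}=\min\{1,h_{n,k}^\alpha/\Delta\}.
 \end{gathered}
 \label{eq:scales}
\end{equation}
The index is $k=m+1$ for the fuzzy class, $k=m$ for the sharp class, and $k=0$
for a known boundary. If $b_n>h_n$ and $k>0$, then $h_n<h_{n,k}<b_n$. In all
cases $r_{n,k}\ge\min\{1,(n\Delta^2)^{-1/2}\}$.

\section{Fracture-Aligned Split Instruments}
\label{sec:method}

The estimator uses three disjoint folds of size $\lfloor n/3\rfloor$. The
first proposes thin bands that may contain a fracture. The second weights a
collection of instruments inside those bands. The third estimates the effect.

We assume throughout Sections~\ref{sec:method} and~\ref{sec:certificate} that
\begin{equation}
 n\Delta^2\ge C_0,\qquad r_{n,k}<1,
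 \label{eq:regime}
\end{equation}
where $C_0$ is a large constant. Otherwise $r_{n,k}\ge c$, and the estimator
returns zero. Set
\[
 h=h_{n,k},\qquad b=\max\{b_n,h\},\qquad
 \ell=1/\lceil(n\Delta^2)^{1/(\gamma+d)}\rceil .
\]
These lengths are small when $C_0$ is large, and they satisfy
\begin{equation}
 \ell^\gamma\le b,\qquad \ell^{-d}\le2^dn\Delta^2b,\qquad
 \frac{(b/h)^k}{nh}=h^{2\alpha}\le\Delta^2 .
 \label{eq:balance}
\end{equation}

\subsection{Pilot Surfaces}

A \emph{chart} consists of a coordinate, which we call vertical and write as
$z_m$, an interval $I\subset[0,1]$, a level $\lambda$ and a sign $s$. In the
fuzzy class we use every coordinate, every interval
$[i,i+4]/\lceil64L\rceil\subset[0,1]$ with $i\in\Zbb$, every
$\lambda\in(\Delta/8)\Zbb\cap[-L\Delta,L\Delta]$, and both signs. The number
of charts is bounded by a constant. In the sharp class we use one chart, with
the last coordinate, $I=[0,1]$, $\lambda=1/2$ and $s=1$.

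For each chart, partition $[0,1]^d$ into cubes $Q$ of side $\ell$. Rescale $Q$
to the unit cube, and consider the polynomials of degree less than $\gamma$
that have coefficients in $b\Zbb$ and values in $I$. Among these finitely many
polynomials, let $\hat P_Q$ maximize
\begin{equation}
 \sum_{i\in\text{fold 1}:\ Z_i\in Q\times I}
 s(X_i-\lambda)\sgn\{Z_{im}-P(Z_i')\}.
 \label{eq:pilot}
\end{equation}

\subsection{Instruments below the Pilot Resolution}

Let $\psi$ be a Legendre polynomial of odd degree at least $\alpha$, set to
zero outside $[-1,1]$. It is orthogonal to polynomials of degree less than
$\alpha$, and $|\psi|\le1$. The function $\Psi(u)=\int_u^1\psi$ satisfies
$\Psi(0)\ne0$. Fix $\eta\in(0,1/4]$ such that $\Psi(u)/\Psi(0)\ge1/2$ for
$|u|\le2\eta$, and let $A\ge1$ be the constant in Lemma~\ref{lem:pilot}.

Divide each $Q$ into $\lceil2A\sqrt d\,b/(\eta h)\rceil^d$ equal subcubes $q$,
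and put $\omega=|q|h$. For every chart, every $q\subset Q$, and every
$t\in\eta h\Zbb$ with $|t|\le2Ab$, define the \emph{atom}
\begin{equation}
 e(z)=\omega^{-1/2}\,\bone\{z'\in q\}\,
 \psi\!\left(\frac{z_m-\hat P_Q(z')-t}{h}\right).
 \label{eq:atom}
\end{equation}
Discard the atoms whose supports leave $[0,1]^m$. Each remaining atom nearly
annihilates a smooth function, but responds to a jump through its center.

\subsection{Effect Estimation}

For a variable $U$, let $[U]_j$ be the vector, indexed by the atoms, of the
fold-$j$ averages of $e(Z)U$. Define
\begin{equation}
 S(U)=
 \begin{cases}
 \langle[X]_2,[U]_3\rangle &\text{(fuzzy)},\\[2pt]
 \langle[X]_2,[U]_3\rangle-\langle[1]_2,[XU]_3\rangle &\text{(sharp)}.
 \end{cases}
 \label{eq:score}
\end{equation}
The estimator $\hat\beta$ is $S(Y)/S(X)$, clipped to $[-L,L]$, and is zero if
$S(X)=0$. In graph terms, the fuzzy score is a bilinear form on a bipartite
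neighborhood graph with signed edge weights. It never pairs a treatment with
its own outcome, so the correlation between $V$ and $\epsilon$ creates no
bias.

\section{A Fracture-to-Effect Certificate}
\label{sec:certificate}

The estimator needs a valid numerator and a large denominator. In the fuzzy
class, only the second requirement depends on the pilot. Write $\E'$ and
$\Var'$ for moments conditional on fold 1, and put
\[
 T=\Delta h^{\alpha+1}.
\]
All proofs are in \ref{app:proofs}.

\begin{proposition}[Validity for every pilot]
\label{prop:valid}
Under Assumption~\ref{ass:model} and \eqref{eq:regime}, with $k=m+1$, there is
a constant $C_1$ such that the fuzzy score satisfies
\[
 \E'\{S(Y)-\beta S(X)\}^2\le C_1^2T^2,\qquad \Var'S(X)\le C_1^2T^2 .
\]
\end{proposition}

No fracture is assumed here. A poor pilot can weaken the instruments, but the
bound still holds.

Say that a chart \emph{separates} $Q\subset Q_0$ if it has the true vertical
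coordinate, $\varphi(Q)$ lies in the middle half of $I$, and
\[
 s\{g(z)-\lambda\}\sgn\{z_m-\varphi(z')\}\ge\Delta/4
 \quad\text{almost everywhere on }Q\times I .
\]

\begin{lemma}[Average pilot accuracy]
\label{lem:pilot}
In either class, under \eqref{eq:regime}, every grid cube $Q\subset Q_0$ has a
separating chart. Fix one for each cube, and put
\[
 \tau_Q=b^{-1}\Bigl\{\sup_Q|\hat P_Q-\varphi|
 +\ell\,\mathrm{Lip}_Q(\hat P_Q-\varphi)\Bigr\}.
\]
There is a constant $A\ge1$ such that the event $\Ecal$ on which the average
of these $\tau_Q$ is at most $A$ satisfies
$\Pbb(\Ecal^c)\le C/(n\Delta^2)\le Cr_{n,k}^2$.
\end{lemma}

\begin{proposition}[Relevance]
\label{prop:relevance}
In either class, under \eqref{eq:regime}, we have $\E'S(X)\ge c\Delta^2h$ on
$\Ecal$. In the sharp class, with $k=m$, the two bounds of
Proposition~\ref{prop:valid} also hold on $\Ecal$ for the sharp score.
\end{proposition}

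The ratio of $T$ to $\Delta^2h$ is $h^\alpha/\Delta$, which is the desired
rate. The pilot need only be accurate on average. This is why no logarithm
enters the upper bounds.

\section{Minimax Rates and Inference}
\label{sec:rates}

\begin{theorem}[Fuzzy assignment]
\label{thm:fuzzy}
For all $n\ge3$ and $\Delta\in(0,1]$,
\[
 c\,r_{n,m+1}\le\mathfrak M_n(\mathcal F_\Delta)\le C\,r_{n,m+1}.
\]
The estimator of Section~\ref{sec:method} attains the upper bound. The lower
bound already holds when $Z$ is uniform, $X$ and $Y$ are binary, and $g$ takes
two known values on the two sides of a single surface.
\end{theorem}

The lower bound hides the outcome jump in a layer of width $h$ around a random
surface. Locally the surface has $m$ unknown parameters, one height and $d$
slopes. Their posterior density is rough, with half a derivative in mean
square. However, the posterior density of the surface height above a given
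point is a Radon transform of it, which gains another $d/2$ derivatives. With
$\delta=h/b$, the resulting $m/2$ derivatives reduce the information by
$\delta^m$. The thinness of the layer reduces it by a further $\delta^2$. The
product $\delta^{m+2}$ matches the variance of the split instruments.

\begin{theorem}[Sharp assignment]
\label{thm:sharp}
For all $n\ge3$, with $\Delta=1$,
\[
 c\max\{r_{n,0},\ r_{n,m}(\log n)^{-\alpha}\}
 \le\mathfrak M_n(\mathcal S)\le C\,r_{n,m}.
\]
\end{theorem}

Under sharp assignment, a pair of observations reveals whether it straddles
the boundary. The second term in \eqref{eq:score} cancels every pair that does
not, which saves a factor $b/h$ in variance. The fuzzy lower bound also uses a
single surface, so the gap between the theorems is due to the assignment
mechanism.

\begin{proposition}[Two benchmarks]
\label{prop:bench}
In either class, suppose the estimator is given $\varphi$, $Q_0$ and the
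vertical coordinate. Then the minimax error has order $r_{n,0}$. If, in
addition, outcomes within vertical distance $\rho\in(0,1]$ of the fracture are
withheld, the minimax error is at least $c\min\{1,\rho^\alpha/\Delta\}$.
\end{proposition}

For inference we treat $\gamma$ as unknown. Fix $\Delta$ and $\Gamma\ge1$, and
allow constants to depend on them. Use five equal folds. On fold 1, construct
the fuzzy atoms for each $\gamma_j=1+j/\log n\in[1,\Gamma]$. Choose the index
$\hat\jmath$ that maximizes $S_j(X)/T_j$, computed on folds 4 and 5. Then
compute the selected score on folds 2 and 3 and, for $M>1$, report
\[
 \mathcal C_M=\{\beta'\in\R:
 |S_{\hat\jmath}(Y)-\beta'S_{\hat\jmath}(X)|\le MC_1T_{\hat\jmath}\}.
\]

\begin{corollary}[Coverage and outcome-free adaptation]
\label{cor:ci}
Let $\alpha$, $L$, $\Delta$ and $\Gamma$ be fixed and known, and let $n\ge C$.
Under Assumption~\ref{ass:model} alone,
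$\Pbb(\beta\in\mathcal C_M)\ge1-M^{-2}$. Suppose that
Assumption~\ref{ass:patch} also holds for some $\gamma\in[1,\Gamma]$, and let
$r=r_{n,m+1}$ for that $\gamma$. Then, with probability at least
$1-Cr^2\log n$, the set $\mathcal C_M$ is an interval of length at most $CMr$.
\end{corollary}

The length is $2MC_1T_{\hat\jmath}/|S_{\hat\jmath}(X)|$, which can be computed
before any outcome is read. A large value is an observable reason to abstain.

\section{Operating Regimes}
\label{sec:regimes}

\begin{corollary}[Thresholds]
\label{cor:regimes}
\textup{(i)} For fixed $\Delta$, in either class, the rate
$n^{-\alpha/(2\alpha+1)}$ is attainable if and only if $2\alpha\gamma\ge m-1$.
Otherwise the minimax error has polynomial order $n^{-\varrho_k}$, where
\[
 \varrho_k=\frac{\alpha}{2\alpha+1+k}
 \left(1+\frac{k\gamma}{\gamma+m-1}\right),
\]
with $k=m+1$ in the fuzzy class and $k=m$ in the sharp class.

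\noindent\textup{(ii)} Put $\mu=1+(m+1)\gamma/(\gamma+m-1)$. Then
$\mathfrak M_n(\mathcal F_{\Delta_n})\to0$ if and only if
\[
 \Delta_n\,n^{\alpha\mu/(2\alpha\mu+m+2)}\to\infty .
\]
The exponent is strictly smaller than the known-boundary exponent
$\alpha/(2\alpha+1)$.
\end{corollary}

Table~\ref{tab:exponents} illustrates part (i). Part (ii) matters even on a
two-dimensional map. For $m=2$ and $\alpha=\gamma=1$, consistency requires
$\Delta\gg n^{-1/3}$ with a known boundary and $\Delta\gg n^{-5/18}$ with an
unknown one.

\begin{table}[ht]
\centering
\caption{\textbf{Error exponents for a Lipschitz confounder and boundary.}
An entry $\varrho$ means error $n^{-\varrho}$, for fixed $\Delta$. The last row
is the limit imposed by Proposition~\ref{prop:bench} with $\rho=b_n$.}
\label{tab:exponents}
\small
\begin{tabular}{lcccc}
\toprule
& $m\ge3$ & $m=3$ & $m=6$ & $m=10$\\
\midrule
Known boundary & $1/3$ & 0.333 & 0.333 & 0.333\\
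Unknown, sharp & $2/(m+3)$ & 0.333 & 0.222 & 0.154\\
Unknown, fuzzy & $(2m+1)/\{m(m+4)\}$ & 0.333 & 0.217 & 0.150\\
Uncertain band discarded & $1/m$ & 0.333 & 0.167 & 0.100\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations}
\label{sec:limitations}

The effect is constant. The lower bounds carry over to any larger model whose
estimand equals $\beta$ under \eqref{eq:model}, but we prove no upper bound for
a prescribed average of heterogeneous effects. The estimator uses smoothness
of the feature density. The lower bounds use errors whose laws vary with $Z$,
and full independence of the errors from $Z$ might permit faster rates.

When $\Delta\to0$, the whole first stage is scaled down. A small jump on top
of a large smooth trend is a different problem. We do not adapt to $\alpha$,
and a logarithmic gap remains in Theorem~\ref{thm:sharp} when
$2\alpha\gamma<m-1$. The constants are chosen to simplify the proofs, and the
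procedure has not been evaluated numerically.

\section{Conclusion}
\label{sec:conclusion}

When confounding is smooth in the features, a fracture in the first stage can
serve as the instrument, even if its position is unknown. In the classes
studied here, and for a jump of fixed size, learning that position leaves the
rate unchanged up to dimension $2\alpha\gamma+1$. In higher dimensions it has a
polynomial cost. That cost is smaller than the accuracy of boundary estimation
suggests, because observations too close to the fracture to be classified
remain informative in pairs.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:pilot}}

\emph{Separating charts.} In the sharp class the single chart separates every
cube. In the fuzzy class, $\varphi$ varies by at most $C\ell$ on $Q$. For small
$\ell$, some interval $I$ therefore contains $\varphi(Q)$ in its middle half,
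and $Q\times I\subset B$. Each of $g_\pm$ varies by at most $\Delta/8$ on
$Q\times I$. Take $\lambda$ within $\Delta/8$ of $(g_++g_-)/2$ at one point of
the fracture above $Q$, and let $s$ be the sign of $g_+-g_-$. This chart
separates $Q$.

\emph{One cube.} Let $P^*$ be the Taylor polynomial of $\varphi$ on $Q$, with
its rescaled coefficients rounded to $b\Zbb$. Since $\ell^\gamma\le b$,
\begin{equation}
 \sup_Q|P^*-\varphi|+\ell\,\mathrm{Lip}_Q(P^*-\varphi)\le Cb .
 \label{eq:taylor}
\end{equation}
In particular, $P^*$ is a candidate in \eqref{eq:pilot}. Let $P$ be a candidate
whose coefficients are at maximum distance $ub$ from those of $P^*$, where $u$
is an integer. By equivalence of norms, the average of $|P-P^*|$ on $Q$ lies
between $cub$ and $Cub$.

Condition on the cube containing each first-fold $Z_i'$, and suppose that $Q$
receives at least half its expected count, hence at least $cn\ell^d$
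observations. Their conditional density on $Q\times[0,1]$ lies between
$c\ell^{-d}$ and $C\ell^{-d}$. Let $\zeta$ be one observation's contribution to
\eqref{eq:pilot} at $P$ minus its contribution at $P^*$. Compare each with the
contribution at $\varphi$. Separation, the bound $|g-\lambda|\le2L\Delta$ and
\eqref{eq:taylor} give
\[
 \E\zeta\le-\frac{c\Delta}{|Q|}\int_Q|P-\varphi|
 +\frac{C\Delta}{|Q|}\int_Q|P^*-\varphi|\le-c\Delta ub
\]
once $u$ exceeds a constant. The variable $\zeta$ vanishes unless $Z$ lies
between the two polynomial surfaces, an event of probability at most $Cub$.
The exponential moment of $X$ thus gives
\[
 \E e^{\vartheta\zeta}\le1+\vartheta\E\zeta+C\vartheta^2ub,
 \qquad0<\vartheta\le c .
\]
Take $\vartheta$ to be a small multiple of $\Delta$. By \eqref{eq:balance}, the
probability that $P$ scores at least as well as $P^*$ is at most
$\exp(-cn\ell^d\Delta^2ub)\le e^{-cu}$. There are at most $Cu^C$ candidates at
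distance $ub$, and each has $\tau_Q\le C(1+u)$. Hence $\E e^{c\tau_Q}\le C$.

\emph{All cubes.} Under the conditioning, the $\tau_Q$ are independent, and
there are at least $c\ell^{-d}$ of them. For a large constant $A$, Markov's
inequality applied to $\exp(c\sum_Q\tau_Q)$ and a binomial bound for the counts
give
\[
 \Pbb(\Ecal^c)\le\exp(-c\ell^{-d})+\ell^{-d}\exp(-cn\ell^d).
\]
Here $\ell^{-d}\asymp(n\Delta^2)^{d/(\gamma+d)}$ and
$n\ell^d\ge c(n\Delta^2)^{\gamma/(\gamma+d)}$. The right side is therefore at
most $C/(n\Delta^2)$. \qed

\subsection{Proof of Proposition \ref{prop:valid}}

Write $f_e=\int ef$, and put $G=gp$ and $H=ap$. The vectors $[X]_j$ and
$[Y-\beta X]_j$ have conditional means $(G_e)$ and $(H_e)$. Every point lies in
the supports of at most $C$ atoms, and $\int e^2\le2$. The number $N_e$ of
atoms satisfies
\[
 N_e\le C\ell^{-d}(b/h)^m,\qquad N_e\,\omega\le Cb .
\]

\emph{Means.} Since $H\in\Hcal^\alpha(C)$, Taylor expansion along vertical
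lines gives
\begin{equation}
 |H_e|\le Ch^\alpha\sqrt\omega .
 \label{eq:He}
\end{equation}
Since $\int\psi=0$, the vertical integral in $G_e\sqrt\omega$ is at most $2h$
times the variation of $G$ on the corresponding segment. For each chart, these
segments have bounded overlap. The integrated variation of $G$ is at most
$C\Delta$, because $p$ is Lipschitz. Thus
\[
 \sum_e|G_e|\sqrt\omega\le C\Delta h,\qquad|G_e|\le C\Delta\sqrt\omega .
\]
It follows that
\begin{equation}
 \sum_e|G_eH_e|\le CT,\qquad \sum_eG_e^2\le C\Delta^2h,\qquad
 \sum_eH_e^2\le Cbh^{2\alpha}.
 \label{eq:means}
\end{equation}

\emph{Variances.} If $\E[U^2\mid Z]\le C$, bounded overlap gives
\[
 \E'\Bigl\{U\sum_ec_ee(Z)\Bigr\}^2\le C\sum_ec_e^2
\]
for all coefficients $c_e$. The covariance matrix of $[U]_j$ is therefore at
most $C/n$ times the identity. For two such variables $U$ and $\tilde U$,
independence of the folds yields
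\begin{equation}
 \Var'\langle[U]_2,[\tilde U]_3\rangle
 \le\frac Cn\bigl\{\|\E'[U]_2\|^2+\|\E'[\tilde U]_3\|^2\bigr\}
 +\frac{CN_e}{n^2}.
 \label{eq:bilinear}
\end{equation}
By \eqref{eq:balance} with $k=m+1$,
\[
 \frac{\Delta^2h}{n}\le T^2,\qquad
 \frac{bh^{2\alpha}}n=h^{2\alpha+2}\,\frac{b/h}{nh}\le T^2,\qquad
 \frac{N_e}{n^2}\le C\Delta^2h^2\,\frac{(b/h)^{m+1}}{nh}=CT^2 .
\]
Together with \eqref{eq:means} and \eqref{eq:bilinear}, these prove both
claims. \qed

\subsection{Proof of Proposition \ref{prop:relevance}}

On $\Ecal$, at least half the cubes $Q\subset Q_0$ have $\tau_Q\le2A$. On a
subcube $q$ of such a cube, $\varphi-\hat P_Q$ is bounded by $2Ab$ and varies
by at most $\eta h$. Some permitted shift $t$ therefore satisfies
$|\varphi-\hat P_Q-t|\le2\eta h$ throughout $q$. The corresponding atom is
supported within vertical distance $2h$ of the fracture, so it is retained.

Let $D(z')$ be the jump of $G$ at $(z',\varphi(z'))$. It has constant sign, and
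$|D|\ge\Delta/L$. Since $G$ is $C\Delta$-Lipschitz on each side,
\[
 \int\psi\Bigl(\frac{z_m-\hat P_Q-t}h\Bigr)G(z',z_m)\,dz_m
 =hD(z')\,\Psi\Bigl(\frac{\varphi-\hat P_Q-t}h\Bigr)+O(\Delta h^2).
\]
Hence $G_e^2\ge c\Delta^2|q|h$ for this atom. These subcubes have total volume
at least $c$, so their atoms alone give
\begin{equation}
 \sum_eG_e^2\ge c\Delta^2h .
 \label{eq:signal}
\end{equation}
In the fuzzy class $\E'S(X)=\sum_eG_e^2$, and the claim follows.

Now consider the sharp class. If $X$ is constant on the support of an atom,
its two contributions to \eqref{eq:score} cancel identically. We may thus
restrict every sum to the atoms whose supports meet both sides. These include
the atoms used for \eqref{eq:signal}. A subcube of $Q$ has at most
$C(1+\tau_Q)$ such atoms. On $\Ecal$, their number $N_e'$ therefore satisfies
\[
 N_e'\le C\ell^{-d}(b/h)^d,\qquad N_e'\,\omega\le Ch .
\]
The bound \eqref{eq:He} holds for $p$ as well as for $H$, and
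$|f_e|\le C\sqrt\omega$ for bounded $f$. Since $X=g(Z)$ and $X^2=X$,
\begin{align*}
 |\E'S(Y-\beta X)|
 &=\Bigl|\sum_e\{G_eH_e-p_e(gH)_e\}\Bigr|\le Ch^{\alpha+1},\\
 \E'S(X)&=\sum_e(G_e^2-p_eG_e)\ge ch-Ch^{\alpha+1}\ge c'h .
\end{align*}
Apply \eqref{eq:bilinear} to each restricted inner product. Both variances are
at most $C(h/n+N_e'/n^2)$. By \eqref{eq:balance} with $k=m$, this is at most
$Ch^2(b/h)^m/(nh)=CT^2$. \qed

\subsection{Upper Bounds and Confidence Sets}

\begin{proof}[Upper bounds in Theorems \ref{thm:fuzzy} and \ref{thm:sharp}]
We may assume \eqref{eq:regime}. Put $\bar S=\E'S(X)$. On $\Ecal$ we have
$T/\bar S\le Cr_{n,k}$. By Chebyshev's inequality, $S(X)<\bar S/2$ has
conditional probability at most $Cr_{n,k}^2$. Otherwise,
\[
 |\hat\beta-\beta|\le2|S(Y)-\beta S(X)|/\bar S,
\]
and the right side has conditional second moment at most $Cr_{n,k}^2$. The
error never exceeds $2L$, and $\Pbb(\Ecal^c)\le Cr_{n,k}^2$.
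\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
The preceding constants depend on $\gamma$ only through the polynomial degree,
so they can be chosen uniformly on $[1,\Gamma]$. They can also accommodate five
folds and a boundary radius $CL$ in place of $L$. Given fold 1, the index
$\hat\jmath$ is independent of folds 2 and 3. Coverage follows from
Proposition~\ref{prop:valid} and Markov's inequality.

Let $\gamma_*$ be the largest grid point not exceeding $\gamma$. Then
$\varphi\in\Hcal^{\gamma_*}(CL)$. The rate at $\gamma_*$ is at most $Cr$,
because its exponent is Lipschitz in $\gamma$. Except with probability $Cr^2$,
Proposition~\ref{prop:relevance} gives $\max_j\E'S_j(X)/T_j\ge c/r$. Each of
the $O(\log n)$ selection statistics has conditional variance at most $C_1^2$.
Except with probability $Cr^2\log n$, all are within $c/(4r)$ of their means,
and so the selected mean is at least $c/(2r)$. One more application of
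Chebyshev's inequality, on folds 2 and 3, gives
$S_{\hat\jmath}(X)/T_{\hat\jmath}\ge c/(4r)$ except with probability $Cr^2$.
This bounds the length.
\end{proof}

\subsection{The Testing Construction}

Let $Z$ be uniform. Fix a function $w$ that is supported in $[-1,1]$, is smooth
away from zero, equals $\bone\{u>0\}-1/2$ near zero, and satisfies
\begin{equation}
 \int_0^1u^jw(u)\,du=\int_{-1}^0u^jw(u)\,du=0,\qquad0\le j<m .
 \label{eq:moments}
\end{equation}
To obtain it, cut off the step smoothly and correct the moments by smooth
functions supported in $\{1/2<|u|<1\}$. Given a surface $\varphi$ on $[0,1]^d$
and a width $h\le1$, put
\[
 W=w\Bigl(\frac{Z_m-\varphi(Z')}h\Bigr),\qquad
 \theta=c_1\min\{h^\alpha,\Delta\},
\]
where $c_1\le1$ is small and $c_1\|w\|_\infty\le1/2$.

In the fuzzy case, let $X\in\{-1,1\}$ have conditional mean
$g=\Delta(\bone\{Z_m>\varphi(Z')\}-1/2)$. In the sharp case, let
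$X=g=\bone\{Z_m>\varphi(Z')\}$. Let $Y\in\{-1,1\}$ be independent of $X$ given
$Z$, and consider
\begin{align*}
 H_0:&\quad\E[Y\mid Z]=0, &&\beta=0, &&a=0;\\
 H_1:&\quad\E[Y\mid Z]=\theta W, &&\beta=\theta/\Delta, &&a=\theta W-\beta g .
\end{align*}
The two jumps cancel in $a$. Indeed, $a/\theta$ is a fixed smooth function,
with bounded derivatives, of $\{z_m-\varphi(z')\}/h$. Suppose that
\begin{equation}
 \varphi\in\Hcal^\gamma(L),\qquad|\varphi-\tfrac12|\le1/L,\qquad
 |\partial^j\varphi|\le Ch^{1-|j|}\quad(1\le|j|\le\lceil\alpha\rceil).
 \label{eq:admissible}
\end{equation}
Then the derivatives of $a$ of order $i\le\lceil\alpha\rceil$ are
$O(\theta h^{-i})$, so $a\in\Hcal^\alpha(L)$ for small $c_1$. The remaining
conditions are immediate, and both hypotheses belong to the relevant class.

Give $\varphi$ the same prior under both hypotheses, and let $\Pbb_0,\Pbb_1$ be
the resulting laws of the sample. They agree on $(Z_i,X_i)_{i\le n}$. A random
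sign with mean $u$ has Kullback--Leibler divergence at most $u^2$ from a fair
sign. Apply the chain rule to $Y_1,\dots,Y_n$, and enlarge each conditioning by
Jensen's inequality. This gives
\begin{equation}
 \mathrm{KL}(\Pbb_1\|\Pbb_0)\le n\theta^2J,\qquad
 J=\E_1\bigl(\E_1[W_1\mid Z_1,X_1,O_2,\dots,O_n]\bigr)^2 .
 \label{eq:chain}
\end{equation}
If $n\theta^2J\le1/2$, Pinsker's inequality bounds the total variation distance
by $1/2$. Any estimator then errs by at least $\theta/(2\Delta)$ with
probability at least $1/4$ under one of the two laws. Hence
\begin{equation}
 n\theta^2J\le\tfrac12\quad\Longrightarrow\quad
 \mathfrak M_n\ge\theta/(4\Delta).
 \label{eq:lecam}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
Take $\varphi\equiv1/2$. Then $J\le\E W^2\le Ch$, and \eqref{eq:lecam} with
$h=h_n$ gives the lower bound $cr_{n,0}$. With $h=\rho$, the retained data have
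the same law under both hypotheses, which gives the last claim.

For the upper bound we may assume that $n$ is large. Use the single instrument
\[
 e(z)=h_n^{-1/2}\,\bone\{z'\in Q_0\}\,\psi\bigl(\{z_m-\varphi(z')\}/h_n\bigr).
\]
The calculations for \eqref{eq:He} and \eqref{eq:signal} give
$|H_e|\le Cn^{-1/2}$ and $|G_e|\ge c\Delta\sqrt{h_n}$. The sample averages of
$e(Z)X$ and $e(Z)Y$ have variances at most $C/n$. Their clipped ratio therefore
has root-mean-square error at most
$C\min\{1,(n\Delta^2h_n)^{-1/2}\}=Cr_{n,0}$.
\end{proof}

\subsection{A Random Boundary}

The bound $cr_{n,0}$ already gives the lower bounds in both theorems unless
$h_n<b_n\le1$. Assume these inequalities, and from now on set
\[
 \ell=b_n^{1/\gamma},\qquad b=c_0b_n,\qquad h=\delta b,\qquad0<\delta\le1 .
\]
For $c_0\le1$ we have $h\le b\le\ell\le1$ and $n\Delta^2\ell^db\le1$. Let
$\chi$ be smooth, equal to one on $[0,1]^d$, and supported in $[-1,2]^d$. For
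$x\in\R^d$ write $\bar x=(1,x)\in\R^m$. Define
\begin{equation}
 \varphi(z')=\frac12+b\sum_{\nu\in\Zbb^d}
 \chi(x_\nu)\langle\bar x_\nu,\xi_\nu\rangle,\qquad x_\nu=z'/\ell-\nu,
 \label{eq:prior}
\end{equation}
where the $\xi_\nu$ are independent with a density $\pi$ supported in
$[-1,1]^m$. We take $\pi$ to be $C^1$ on $\R^m$ in the fuzzy case and uniform
in the sharp case. The derivatives of $\varphi-1/2$ of order $i$ are
$O(b\ell^{-i})$, so \eqref{eq:admissible} holds for small $c_0$.

\begin{lemma}[Information in a thin layer]
\label{lem:layer}
Under \eqref{eq:prior},
\[
 J\le Cb\,\delta^{m+2}\quad\text{(fuzzy)},\qquad
 J\le Cb\,\delta^{m+1}\log^m(e/\delta)\quad\text{(sharp)}.
\]
The constants do not depend on $c_1$.
\end{lemma}

\begin{proof}[Lower bounds in Theorems \ref{thm:fuzzy} and \ref{thm:sharp}]
By \eqref{eq:scales},
\[
 n\,h_{n,k}^{2\alpha}\,b_n\,(h_{n,k}/b_n)^{k+1}=1 .
\]
In the fuzzy case take $\delta=h_{n,m+1}/b_n$. In the sharp case take
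$\delta=h_{n,m}/(b_n\log n)$, so that $\log(e/\delta)\le C\log n$. In both
cases Lemma~\ref{lem:layer} gives $n\theta^2J\le Cc_1^2$. Choose $c_1$ small and
apply \eqref{eq:lecam}.
\end{proof}

It remains to prove the lemma. At most $C\ell^{-d}$ cells
$\ell(\nu+[0,1)^d)$ meet $[0,1]^d$. Fix one, and let $J_\nu$ be the
contribution to $J$ from the event that $Z_1'$ lies in it. Revealing all the
coefficients other than $\xi=\xi_\nu$ can only increase $J_\nu$. We condition
on them from now on, and all bounds will be uniform in their values.

On the cell, $\varphi(z')=\varphi_0(z')+b\langle\bar x,\xi\rangle$, where
$x=x_\nu\in[0,1)^d$ and $\varphi_0$ is known. Put
$v=\{z_m-\varphi_0(z')\}/b$. Then $dz=\ell^db\,dx\,dv$ and
$W=w((v-\langle\bar x,\xi\rangle)/\delta)$. Let
$w_\pm(u)=w(u)\bone\{\pm u>0\}$, and define the filtered Radon transforms
\[
 \Rcal_\pm f(x,v)=\int_{\R^m}
 w_\pm\Bigl(\frac{v-\langle\bar x,\xi\rangle}\delta\Bigr)f(\xi)\,d\xi .
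\]

\subsection{Proof of Lemma \ref{lem:layer}: Fuzzy Assignment}

Let $\hat\pi$ be the posterior density of $\xi$ given $O_2,\dots,O_n$. It is
independent of $Z_1$. Observing $X_1$ multiplies $\hat\pi$ by a factor that is
constant on each side of the fracture and lies in $[1/2,3/2]$. The posterior
mean of $W_1$ is therefore bounded in absolute value by
$3|\Rcal_+\hat\pi|+3|\Rcal_-\hat\pi|$. Hence
\begin{equation}
 J_\nu\le C\ell^db\sum_\pm\E_1\int_{\R^d}\int_\R
 |\Rcal_\pm\hat\pi|^2\,dv\,dx .
 \label{eq:Jfuzzy}
\end{equation}

\emph{Step 1: the posterior has half a derivative.} Let $\iota=(1,0,\dots,0)$.
We claim that
\begin{equation}
 \E_1\|\hat\pi(\cdot+t\iota)-\hat\pi\|_2^2\le Ct\qquad\text{for all }t>0 .
 \label{eq:modulus}
\end{equation}
Let $\E_*$ refer to uniform $Z$ and independent fair signs $X,Y$. Relative to
this law, one observation has density
$f_\xi=(1+Xg)(1+Y\theta W)\ge1/4$. As a function of $Z_m-\varphi(Z')$, this
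density has total variation at most $C\Delta$, because $\theta\le\Delta$.
Changing $\xi$ to $\xi'$ moves $\varphi$ by at most $Cb|\xi-\xi'|$, on a set of
volume at most $C\ell^d$. Therefore
\begin{equation}
 |f_\xi-f_{\xi'}|\le C\Delta,\qquad
 \E_*|f_\xi-f_{\xi'}|\le C\Delta\ell^db\,|\xi-\xi'| .
 \label{eq:onelik}
\end{equation}
For $\xi,\xi',\zeta\in[-2,2]^m$, set
\[
 K(\xi,\xi')=\E_*\frac{f_\xi f_{\xi'}}{f_\zeta}
 =1+\E_*\frac{(f_\xi-f_\zeta)(f_{\xi'}-f_\zeta)}{f_\zeta}.
\]
By \eqref{eq:onelik} and $\Delta^2\ell^db\le1/n$,
\[
 0\le K(\xi,\xi')\le1+C/n,\qquad
 |K(\xi,\xi)-K(\xi,\xi')|\le C|\xi-\xi'|/n .
\]
The likelihood $\Lambda_\xi=\prod_{i\ge2}f_\xi(O_i)$ thus satisfies
$\E_*(\Lambda_\xi^2/\Lambda_\zeta)\le C$ and
\begin{align*}
 \E_*\frac{(\Lambda_\xi-\Lambda_{\xi'})^2}{\Lambda_\zeta}
 &=K(\xi,\xi)^{n-1}-2K(\xi,\xi')^{n-1}+K(\xi',\xi')^{n-1}\\
 &\le C|\xi-\xi'| .
\end{align*}
Under $\Pbb_1$, the observations $O_2,\dots,O_n$ have density
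$\bar\Lambda=\int\pi(\zeta)\Lambda_\zeta\,d\zeta$, and
$\hat\pi(\xi)=\pi(\xi)\Lambda_\xi/\bar\Lambda$. Jensen's inequality gives
$1/\bar\Lambda\le\int\pi(\zeta)\Lambda_\zeta^{-1}d\zeta$. Consequently
\begin{align*}
 \E_1\{\hat\pi(\xi)-\hat\pi(\xi')\}^2
 &\le\int\pi(\zeta)\,
 \E_*\frac{\{\pi(\xi)\Lambda_\xi-\pi(\xi')\Lambda_{\xi'}\}^2}{\Lambda_\zeta}
 \,d\zeta\\
 &\le C|\xi-\xi'|,
\end{align*}
since $\pi$ is bounded and Lipschitz. Integration gives \eqref{eq:modulus} for
$t\le1$. The same argument gives $\E_1\|\hat\pi\|_2^2\le C$, which covers
$t>1$.

\emph{Step 2: Radon smoothing.} Write $\mathsf F$ for the Fourier transform,
and put
\[
 \Phi(\sigma)=\E_1\int_{\R^d}|\mathsf F\hat\pi(\sigma,y)|^2\,dy .
\]
Plancherel's identity and \eqref{eq:modulus} with $t=1/R$ give
\begin{equation}
 \int_{R\le|\sigma|\le2R}\Phi(\sigma)\,d\sigma\le C/R
 \qquad\text{for all }R>0 .
 \label{eq:dyadic}
\end{equation}
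The Fourier transform of $\Rcal_\pm\hat\pi$ in $v$ is
$\delta\,\mathsf Fw_\pm(\delta\sigma)\,\mathsf F\hat\pi(\sigma,\sigma x)$. By
\eqref{eq:moments}, $|\mathsf Fw_\pm(\sigma)|\le C\min\{1,|\sigma|^m\}$.
Substitute $y=\sigma x$ and apply \eqref{eq:dyadic} on dyadic intervals:
\begin{align*}
 \E_1\iint|\Rcal_\pm\hat\pi|^2\,dv\,dx
 &\le C\delta^2\int\min\{1,|\delta\sigma|^{2m}\}\,
 |\sigma|^{-d}\,\Phi(\sigma)\,d\sigma\\
 &\le C\delta^2\sum_{j\in\Zbb}\min\{1,(\delta2^j)^{2m}\}\,2^{-jm}
 \le C\delta^{m+2}.
\end{align*}
Insert this in \eqref{eq:Jfuzzy} and sum over the cells. \qed

\subsection{Proof of Lemma \ref{lem:layer}: Sharp Assignment}

Here the likelihood can vanish, so we work in $L_1$.

\emph{Step 1: one simplex.} We claim that every nondegenerate simplex
$\Sigma\subset[-1,1]^m$ satisfies
\begin{equation}
 \int_{[0,1]^d}\int_\R|\Rcal_\pm\bone_\Sigma|\,dv\,dx
 \le C\delta^{m+1}\log^m(e/\delta).
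 \label{eq:simplex}
\end{equation}
Let $\xi^0,\dots,\xi^m$ be its vertices, and put
$u_i=\langle\bar x,\xi^i\rangle$. If the $u_i$ are distinct and $F^{(m-1)}$ is
absolutely continuous, the Genocchi--Hermite formula \citep{deboor} states that
\[
 \int_\Sigma F^{(m)}(\langle\bar x,\xi\rangle)\,d\xi
 =m!\,|\Sigma|\sum_{i=0}^m\frac{F(u_i)}{\prod_{j\ne i}(u_i-u_j)} .
\]
By \eqref{eq:moments}, $w_\pm$ has an $m$-fold antiderivative $\tilde w_\pm$
supported in $[-1,1]$. Taking $F(u)=(-\delta)^m\tilde w_\pm((v-u)/\delta)$
gives
\begin{equation}
 \int_\R|\Rcal_\pm\bone_\Sigma|\,dv
 \le C|\Sigma|\,\delta^{m+1}\sum_i\prod_{j\ne i}|u_i-u_j|^{-1}.
 \label{eq:divided}
\end{equation}
The left side is also at most $C|\Sigma|\delta$, by Fubini's theorem.

To integrate in $x$, introduce $y=r\bar x$ with $r\in[1,2]$. Then
$dy=r^d\,dr\,dx$, and replacing $\bar x$ by $y$ changes each gap $|u_i-u_j|$ by
a factor in $[1,2]$. For each $i$, the linear map
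$y\mapsto(\langle y,\xi^j-\xi^i\rangle)_{j\ne i}$ has absolute determinant
$m!\,|\Sigma|$ and sends these $y$ into $[-C,C]^m$. The set of $x$ for which
some gap is below $\delta^m$ therefore has measure at most
$C\delta^m/|\Sigma|$. By the Fubini bound, it contributes at most
$C\delta^{m+1}$. On its complement, each product in \eqref{eq:divided}
integrates to at most
\[
 \frac C{|\Sigma|}\Bigl(\int_{\delta^m}^C\frac{du}u\Bigr)^m
 \le\frac C{|\Sigma|}\log^m(e/\delta).
\]
This proves \eqref{eq:simplex}.

\emph{Step 2: reduction to simplices.} Call an index $i\ge2$ active if
$Z_i'/\ell-\nu\in[-1,2]^d$ and $|Z_{im}-1/2|\le Cb$. For a large enough $C$,
the law of $(X_i,Y_i)$ given $Z_i$ does not depend on $\xi$ at inactive
indices. The number $N$ of active indices is binomial with mean at most
$Cn\ell^db\le C$.

Condition on $Z_2,\dots,Z_n$. For each of the $4^N$ values $o$ of the active
pairs $(X_i,Y_i)$, let $\Lambda_o(\xi)$ be its probability given $\xi$. Bound
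one factor of the square in \eqref{eq:chain} by $\|w\|_\infty$. In the
expectation of the other factor's absolute value, the posterior normalizing
constant cancels. The two values of $X_1$ correspond to $w_+$ and $w_-$, so
\begin{equation}
 J_\nu\le C\ell^db\;\E\sum_o\sum_\pm\int_{[0,1]^d}\int_\R
 |\Rcal_\pm(\pi\Lambda_o)|\,dv\,dx .
 \label{eq:Jsharp}
\end{equation}
Each of the $N$ factors of $\Lambda_o$ is a bounded function, of total
variation at most $C$, of $Z_{im}-\varphi(Z_i')$. The latter is affine in
$\xi$. Each factor is thus a signed mixture, of total mass at most $C$, of a
constant and indicators of half-spaces. Hence $\pi\Lambda_o$ is a signed
mixture, of total mass at most $C^N$, of indicators of polytopes in $[-1,1]^m$
with at most $N+2m$ facets.

Barycentric subdivision cuts such a polytope into at most $(N+2m)^m$
simplices, since each step down a chain of faces makes one more constraint
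tight. By \eqref{eq:simplex} and \eqref{eq:Jsharp},
\[
 J_\nu\le C\ell^db\,\delta^{m+1}\log^m(e/\delta)\;
 \E\bigl[C^N(N+2m)^m\bigr].
\]
The last expectation is bounded, because $N$ is binomial with bounded mean.
Summing over the cells completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:regimes}}

Definition \eqref{eq:scales} can be written as
\[
 h_{n,k}=\max\{h_n,\ (b_n^k/n)^{1/(2\alpha+1+k)}\}.
\]
For fixed $\Delta$, we have $b_n=O(h_n)$ exactly when $2\alpha\gamma\ge d$.
Otherwise $b_n/h_n$ grows polynomially. Part (i) now follows from
Theorems~\ref{thm:fuzzy} and~\ref{thm:sharp}.

For part (ii), note that $b_n^{m+1}/n=n^{-\mu}\Delta^{2-2\mu}$. Therefore
\[
 \frac{h_{n,m+1}^\alpha}\Delta
 =\max\Bigl\{\Delta^{-1}n^{-\frac\alpha{2\alpha+1}},\
 \bigl(n^{\alpha\mu}\Delta^{2\alpha\mu+m+2}\bigr)^{-\frac1{2\alpha+m+2}}\Bigr\}.
\]
Since $\mu<m+2$, we have $\alpha\mu/(2\alpha\mu+m+2)<\alpha/(2\alpha+1)$. The
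first term thus tends to zero whenever the second does, and
Theorem~\ref{thm:fuzzy} gives the claim. \qed

\begin{thebibliography}{99}

\bibitem{npv} W.~K. Newey, J.~L. Powell, F.~Vella, Nonparametric estimation of
triangular simultaneous equations models, Econometrica 67 (1999) 565--603.

\bibitem{wu} R.~Wu, Z.~Chen, H.~Xie, D.~Lian, E.~Chen, Learning generated
controls under fractured geometry: projective residualization and
variation-allocation frontiers, arXiv:2606.14636 (2026).

\bibitem{htv} J.~Hahn, P.~Todd, W.~van der Klaauw, Identification and
estimation of treatment effects with a regression-discontinuity design,
Econometrica 69 (2001) 201--209.

\bibitem{porteryu} J.~Porter, P.~Yu, Regression discontinuity designs with
unknown discontinuity points: testing and estimation, J. Econometrics 189
(2015) 132--147.

\bibitem{kt} A.~P. Korostelev, A.~B. Tsybakov, Minimax Theory of Image
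Reconstruction, Springer, 1993.

\bibitem{paciorek} C.~J. Paciorek, The importance of scale for
spatial-confounding bias and precision of spatial regression estimators,
Statist. Sci. 25 (2010) 107--125.

\bibitem{huang} X.~Huang, The spatial confounding endgame: resolution,
roughness, and the limits of effect estimation, arXiv:2611.38577 (2026).

\bibitem{ltt} J.~Li, V.~Todorov, G.~Tauchen, Jump regressions, Econometrica 85
(2017) 173--195.

\bibitem{porter} J.~Porter, Estimation in the regression discontinuity model,
manuscript (2003).

\bibitem{keele} L.~J. Keele, R.~Titiunik, Geographic boundaries as regression
discontinuities, Political Analysis 23 (2015) 127--155.

\bibitem{herlands} W.~Herlands, E.~McFowland III, A.~G. Wilson, D.~B. Neill,
Automated local regression discontinuity design discovery, in: Proc. ACM
SIGKDD, 2018.

\bibitem{noack} C.~Noack, C.~Rothe, Bias-aware inference in fuzzy regression
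discontinuity designs, Econometrica 92 (2024) 687--711.

\bibitem{bandelet} E.~Le Pennec, S.~Mallat, Sparse geometric image
representations with bandelets, IEEE Trans. Image Process. 14 (2005) 423--438.

\bibitem{ak} J.~D. Angrist, A.~B. Krueger, Split-sample instrumental variables
estimates of the return to schooling, J. Bus. Econom. Statist. 13 (1995)
225--235.

\bibitem{ms} A.~Mikusheva, L.~Sun, Weak identification with many instruments,
arXiv:2308.09535 (2023).

\bibitem{robins} J.~Robins, E.~Tchetgen Tchetgen, L.~Li, A.~van der Vaart,
Semiparametric minimax rates, Electron. J. Stat. 3 (2009) 1305--1321.

\bibitem{natterer} F.~Natterer, The Mathematics of Computerized Tomography,
Teubner and Wiley, 1986.

\bibitem{bct} L.~Brandolini, L.~Colzani, G.~Travaglini, Average decay of
Fourier transforms and integer points in polyhedra, Ark. Mat. 35 (1997)
253--275.

\bibitem{deboor} C.~de Boor, Divided differences, Surv. Approx. Theory 1 (2005)
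46--69.

\end{thebibliography}
\end{document}
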